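# Minimizing Wide Range Regret in Time Sublinear in the Number of Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regret with respect to a set $\mathcal S$ of pairs of time selection functions and modification rules on $N$ actions. Khot and Ponnuswami [KP08] obtain regret $O(\sqrt{T\log|\mathcal S|})$ over $T$ steps by keeping a weight for every pair. We show that if the best rule in hindsight can be computed, then the dependence of the running time on $|\mathcal S|$ can be reduced to $|\mathcal S|^{\varepsilon}$ for any $\varepsilon>0$. For a fixed integer $k$ and $\varepsilon>1/k$, the regret is $O(\sqrt{\lambda^{k-1}T\log|\mathcal S|})$. Here $\lambda=\log(2+\Delta/\log|\mathcal S|)$, and $\Delta\le N$ bounds the number of actions on which two rules disagree. Thus the regret bound is unchanged when $\Delta=O(\log|\mathcal S|)$, and it never grows by more than a power of $\log N$. We also prove that for $1/k<\varepsilon<1/(k-1)$, this bound is optimal up to a constant factor.

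## 1 Introduction

Suppose that on each of $T$ days we must commit to a distribution over $N$ actions, and only afterwards learn the loss of each action. Later, a critic examines our record. She selects some of the days and proposes a rule that replaces each action by another. For example, if the actions are delivery routes, she may say that on rainy days every route should have been replaced by a certain detour. Her choice of days is a *time selection function*, her proposal is a *modification rule*, and the loss she would have saved is our regret. The largest regret over a set $\mathcal S$ of critics is the *wide range regret*, a notion that goes back to Lehrer [Leh03]. External, internal and swap regret are special cases.

Blum and Mansour [BM07] bounded this regret by $O(\sqrt{TN\log|\mathcal S|})$ when $\mathcal S$ is a product set. Khot and Ponnuswami removed the factor $N$.

**Theorem 1 ([KP08])** *For every $\mathcal S$, wide range regret $O(\sqrt{T\log|\mathcal S|})$ can be achieved in time polynomial in $T$, $N$ and $|\mathcal S|$.*

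They point out that the weakness of this result is its running time, since there can be as many as $N^N$ rules. For some structured families the weights can be maintained implicitly. This is so for the set of all rules [BM07], and for the sparse rules of Lu et al. [LSZ25] and Hait et al. [HLLZ25]. In general, however, maintaining the weights is a counting problem, which may be much harder than finding the best rule in hindsight. For instance, the best order-preserving map from a partially ordered set into a chain is found by a minimum cut, while no efficient approximation scheme is known for counting such maps [DGGJ04]. We ask how far Theorem 1 can be sped up if all we can do is find the best rule in hindsight.

Such an *optimization oracle* has been studied extensively for external regret. The algorithms of Kalai and Vempala [KV05] and Dudík et al. [DHL+17] run in polynomial time, but their regret grows as a power of a dimension parameter. For binary classification with VC dimension $d$ on $N$ points, Haghtalab et al. [HHSY22] obtain regret $O((dN)^{1/4}\sqrt T)$. For $K$ unstructured experts, Hazan and Koren [HK16] obtain regret $\tilde O(K^{1/4}\sqrt T)$ with polylogarithmic time per step. They also show that nontrivial regret needs total time $\tilde\Omega(\sqrt K)$ in that setting. Oracle-based algorithms for time selection functions and modification rules [AAK+24, DHL24, FP26] assume an online learner for the class, or further structure in the class or the data.

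On the negative side, Attias et al. [AHR26] give trade-offs between regret and oracle calls in agnostic online classification. Closest to our lower bound is the work of Wu [Wu26]. It uses a recursive construction to show that polynomially many weighted optimization calls cannot match the halving algorithm in transductive learning.

We show that an arbitrarily small power of $|\mathcal S|$ in the running time is enough to come within a power of $\log N$ of Theorem 1, and we determine that power exactly. The square-root barrier of [HK16] does not apply, because our experts are maps on $N$ actions and we allow time polynomial in $N$.

Section 2 gives the model and the results, and Section 3 collects the tools we borrow. The algorithm is in Section 4 and the lower bound is in Section 5. Section 6 extends the speedup to the first-order bound of [KP08].

## 2 Our Model and Result

Let $\mathcal I$ be a collection of $M$ time selection functions. Each $I\in\mathcal I$ comes with a nonempty set $\mathcal F_I$ of rules $f:[N]\to[N]$, where $N\ge2$, and $\mathcal S=\{(I,f):I\in\mathcal I,\ f\in\mathcal F_I\}$.

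Step $t$ has three parts. The adversary announces $I(t)\in[0,1]$ for all $I$. The algorithm $H$ announces a probability vector $\boldsymbol p^t$. The adversary, who may be adaptive, then announces $\boldsymbol l^t\in[0,1]^N$. Write $\boldsymbol M_f$ for the $0/1$ matrix with ones in the positions $(a,f(a))$, and put

$$r^t_{I,f}=I(t)\,\boldsymbol p^{t\top}(\mathrm{Id}-\boldsymbol M_f)\boldsymbol l^t,\qquad R_{H,I,f}=\sum_{t=1}^T r^t_{I,f},\qquad R_{H,\mathcal S}=\max_{(I,f)\in\mathcal S}R_{H,I,f}.$$

The rules are accessed through an *oracle*. Given $I$ and a real $N\times N$ matrix $\boldsymbol W$, it returns some $f\in\mathcal F_I$ that maximizes $\sum_a W_{a,f(a)}$. After shifting and scaling $\boldsymbol W$, this is just the problem of finding the best rule in hindsight for a history of $N$ steps. An explicit list of $\mathcal S$ provides such an oracle. Oracle calls, operations on real numbers and draws from standard distributions have unit cost.

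The algorithm is given $T$ and two upper bounds. The first is $s\ge|\mathcal S|$, with $2\le s\le MN^N$. The second is a number $\Delta\in[1,N]$ such that two rules in the same $\mathcal F_I$ disagree on at most $\Delta$ actions. One may always take $\Delta=N$. Throughout,

$$m=\ln s,\qquad \lambda=\log_2(2+\Delta/m).$$

Our main result is the following.

**Theorem 2** *For every integer $k\ge1$ and every $\delta\in(0,1]$, there is a randomized online algorithm $H$ such that for every $\mathcal S$:*

- *With probability at least $1-1/T$, and hence also in expectation,*
$$R_{H,\mathcal S}=O\Big((67k\lambda/\delta)^{(k-1)/2}\sqrt{T\log s}\Big).$$
- *The expected running time is at most $4^k\,s^{1/k+\delta}\cdot\mathrm{poly}(T,N,M,1/\delta)$.*

*The implied constant and the polynomial are absolute.*

The case $k=1$ gives the bounds of Theorem 1. If $\Delta=O(\log s)$, the same regret is obtained in time $s^\varepsilon\,\mathrm{poly}(T,N,M)$ for every fixed $\varepsilon>0$. This covers all sets of size $2^{\Omega(N)}$, and all sets whose rules move $O(\log s)$ actions each. For an arbitrary set, taking $k=1/\delta=\lceil\sqrt{\log N}\rceil$ gives regret $N^{o(1)}\sqrt{T\log s}$ in time $s^{o(1)}\mathrm{poly}(T,N,M)$.

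The factor $\lambda^{(k-1)/2}$ cannot be avoided.

**Theorem 3** *Fix an integer $k\ge2$ and $0<\varepsilon<1/(k-1)$. There are constants $c,C>0$ such that the following holds whenever $C\ln N\le\ln s\le\Delta\le N$ and $T\ge\Delta^3$. If $H$ makes at most $s^\varepsilon$ oracle calls in expectation on every instance, then there are a set $\mathcal S$ with $M\le N$, an oracle for it and an oblivious adversary for which*

$$\mathbb E R_{H,\mathcal S}\ge c\,\lambda^{(k-1)/2}\sqrt{T\log s}.$$

In this range, suppose that $T$ and $M$ are polynomial in $N$ and that $s$ is superpolynomial. Then the two theorems show that the optimal worst-case regret in time $s^\varepsilon$ is

$$\Theta\Big(\sqrt{\lambda^{k-1}\,T\log s}\Big)\qquad\text{for }\ \frac1k<\varepsilon<\frac1{k-1}.$$

In particular, when $\lambda$ is unbounded, the regret of Theorem 1 cannot be had in time $s^{0.99}$. We do not determine the rate at the boundary values $\varepsilon=1/k$.

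## 3 Previous Results

We first recall the fixed point step of Khot and Ponnuswami [KP08], which builds on Stoltz and Lugosi [SL05]. For any distribution $q$ on $\mathcal S$, one can find a probability vector $\boldsymbol p$ with

$$\boldsymbol p^\top\,\mathbb E_{(I,f)\sim q}\big[I(t)(\mathrm{Id}-\boldsymbol M_f)\big]=0.\tag{1}$$

If $\mathbb E_qI(t)=0$, every $\boldsymbol p$ works. Otherwise, take a stationary distribution of the stochastic matrix $\mathbb E_q[I(t)\boldsymbol M_f]/\mathbb E_qI(t)$. With this choice, the average of $r^t$ under $q$ is zero whatever the losses are. Taking $q$ from the exponential weights algorithm gives Theorem 1. We keep this step, but use a distribution $q$ from which it is cheaper to sample.

We also use a classical property of the Gumbel distribution (see [HJ12]). We shift this distribution to have mean zero. Such a variable satisfies $\Pr[|\gamma|>L]\le2e^{-L}$ for $L\ge0$, and two independent copies satisfy $\mathbb E\,e^{(\gamma-\gamma')/2}=\pi/2$.

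**Lemma 4** *Let $g_1,\dots,g_n$ be real and let $\gamma_1,\dots,\gamma_n$ be independent Gumbel variables. Then $\mathbb E\max_i(g_i+\gamma_i)=\ln\sum_ie^{g_i}$, and the maximum is attained at $i$ with probability proportional to $e^{g_i}$.*

Hazan, Maji and Jaakkola [HMJ13] observed that perturbing each coordinate separately gives self-reducible upper bounds on a partition function. Inequality (2) below is their observation. Maddison et al. [MTM14] and Kim et al. [KSE16] sample by finding a Gumbel-perturbed maximum with branch and bound. We do the same. What we add is a random prior under which the search is provably short for every sequence of losses.

## 4 A Reduction from Wide Range Regret to Offline Optimization

This section proves Theorem 2. By adding a large bonus to some entries of $\boldsymbol W$, one oracle call optimizes over the rules of $\mathcal F_I$ that take prescribed values on prescribed actions, or shows that there are none. In particular, $\mathcal S$ can be listed with $O(N^2|\mathcal S|)$ calls. If $s<4NT$, we list it and apply Theorem 1. So assume $s\ge4NT$, which implies $m\ge2$. Set

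$$B=\lceil s^{\delta/k}\rceil,\qquad h=\lceil32k\lambda/\delta\rceil,\qquad D=7m(67k\lambda/\delta)^{k-1}.$$

**Idea:** We place the pairs at the leaves of a $B$-ary tree of height $h$, in such a way that the oracle finds the pair of largest regret in any subtree. We then charge a toll on every edge. High tolls make a best-first search unwilling to descend. However, a few nodes are marked at random, and below a marked node the toll drops by a factor of about $2h$. Once the search meets a mark, it can discard nearly all the alternatives. Only about $s^{1/k}$ leaves lie below $k-1$ marks, and we can afford to inspect them all. The tolls act as a prior for exponential weights, so the regret is governed by the total toll on a path.

We begin with the tree. Given a map $\varphi:\mathcal S\to\{0,\dots,B-1\}^h$, the *cell* of a string $u$ is the set of pairs whose image starts with $u$. Call $G:\mathcal S\to\mathbb R$ *linear* if it is given by matrices $\boldsymbol W^I$ as $G(I,f)=\sum_aW^I_{a,f(a)}$.

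**Lemma 5** *In polynomial time one can choose an implicit random map $\varphi$ such that:*

- *$\varphi$ is injective with probability at least $1-2/s$.*
- *For every linear $G$ and every string $u$, one can in polynomial time maximize $G$ over the cell of $u$, or report that the cell is empty.*

**Proof:** We first split the actions into blocks. Let $t_j=2^jm/\Delta$, and let $J\ge1$ be the least integer with $t_{J-1}\ge1$. Then $J\le\lambda+2\le3\lambda$. Give each action an independent uniform label in $[0,1)$. Block $0$ consists of the actions with labels in $[0,t_0)$. For $1\le j<J$, block $j$ consists of those with labels in $[t_{j-1},t_j)$.

By a double sampling argument in the style of [VC71], the following holds with probability at least $1-1/s$:

$(\ast)$ *Two rules of the same $\mathcal F_I$ that agree on all blocks before block $j$ disagree on at most $8m$ actions of block $j$.*

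To see this, fix two rules. Let $X_j$ be $0$ if they disagree before block $j$, and otherwise let it be $2$ raised to the number of disagreements in block $j$. Then $\mathbb EX_0\le(1+t_0)^\Delta\le s$. For $j\ge1$, each action on which the rules disagree contributes an independent factor to $X_j$. This factor is $0$ with probability $t_{j-1}$, is $2$ with probability at most $t_{j-1}$, and is $1$ otherwise. So $\mathbb EX_j\le1$. By Markov's inequality and a union bound, $(\ast)$ fails with probability at most $s^2(s+J)2^{-8m}\le1/s$.

Next we construct a distribution $\mu$ on $\mathcal S$ that gives no pair too little mass. Order the actions $a_1,\dots,a_N$ by label. Write each pair as the string $(I,f(a_1),\dots,f(a_N))$, and consider the tree of prefixes of these strings. Let $\gamma_{a,b}$, for $a,b\in[N]$, be independent Gumbel variables. Fix a nonempty block $\{a_{i_0+1},\dots,a_{i_1}\}$. For a prefix $v$ that specifies $I$ and $i$ values, where $i_0\le i\le i_1$, define

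$$\Phi(v)=\mathbb E\max_{(I,f)\text{ extending }v}\ \sum_{j=i+1}^{i_1}\gamma_{a_j,f(a_j)}.$$

Thus $\Phi=0$ at the end of the block. For $i<i_1$, condition on the variables $\gamma_{a_{i+1},b}$, and move the expectation over the other variables inside the maximum over $f(a_{i+1})$. Jensen's inequality and Lemma 4 give

$$\Phi(v)\ge\ln\sum_{v'\text{ child of }v}e^{\Phi(v')}.\tag{2}$$

Now let $i=i_0$, and fix a rule $g$ extending $v$. Subtracting $\gamma_{a_j,g(a_j)}$ from each term does not change the expectation. Under $(\ast)$, each sum then has at most $8m$ nonzero terms, and these are independent differences of two Gumbel variables. Using $\mathbb E\max_f Y_f\le2\ln\sum_f\mathbb Ee^{Y_f/2}$, we get

$$\Phi(v)\le2\ln\big(s(\pi/2)^{8m}\big)\le10m.\tag{3}$$

We draw $\mathrm{poly}(N,m)$ independent arrays $\gamma$ once and for all, and let $\hat\Phi$ be the corresponding empirical mean. Each value $\hat\Phi(v)$ can be computed on demand, with one oracle call per array. The quantities being averaged are bounded in absolute value by $\sum_{a,b}|\gamma_{a,b}|$, which has subexponential norm $O(N^2)$. There are at most $2Ns$ values to estimate. So by Bernstein's inequality, all of them satisfy $|\hat\Phi-\Phi|\le1/N$ with probability at least $1-1/s$.

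Define $\mu$ by a walk down the prefix tree. Choose $I$ uniformly. After that, choose each child $v'$ with probability proportional to $e^{\hat\Phi(v')}$, using the block of the action being assigned. Suppose that $(\ast)$ holds and the estimates are accurate. By (2), the step from $v$ to $v'$ has probability at least $\exp(\Phi(v')-\Phi(v)-2/N)$. Telescoping within each block and using (3) and $M\le s$, every $x\in\mathcal S$ satisfies

$$\mu(x)\ge M^{-1}e^{-10mJ-2}\ge e^{-32m\lambda}\ge B^{-h}.\tag{4}$$

Finally we apply arithmetic coding [CT06]. Assign $[0,1)$ to the root of the prefix tree, and divide the interval of each node among its children in proportion to their probabilities. Let $\varphi(x)$ be the first $h$ digits in base $B$ of the left endpoint of the interval of $x$. By (4), $\varphi$ is injective.

A cell consists of the pairs whose left endpoints lie in a given interval. To maximize over it, descend the prefix tree starting from the $M$ children of the root. A node whose interval lies inside the given one needs a single oracle call, and a node whose interval is disjoint from it is skipped. At most two nodes at each depth remain. For these we recurse on the children or, at a leaf, test the endpoint. This procedure works whether or not $\varphi$ is injective. ∎

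The next lemma is the main step.

**Lemma 6** *Fix $\varphi$. There is a procedure that, given a linear $G$, outputs a random pair using an expected $O\big(h(B+1)^ks^{1/k}\big)$ maximizations over cells. If $\varphi$ is injective, the output is within total variation distance $2/s^2$ of*

$$q_G(x)=\mathbb E_\tau\left[\frac{e^{G(x)-\tau(x)}}{\sum_{y\in\mathcal S}e^{G(y)-\tau(y)}}\right],$$

*where $\tau:\mathcal S\to[0,D-m]$ is a random function whose distribution does not depend on $G$.*

**Proof:** We work in the tree of strings with nonempty cells. It has height $h$, at most $B$ children per node, and at most $s$ leaves. Let $G(u)$ be the maximum of $G$ on the cell of $u$. A leaf stands for a maximizer in its cell, so the leaves are exactly the pairs when $\varphi$ is injective.

Let $r=k-1$ and $K=hs^{1/k}$. For each $j\in\{1,\dots,r\}$, every node other than the root independently receives *mark $j$* with probability $1/K$. The root is in *phase* $0$. A child of a node in phase $j$ is in phase $j+1$ if $j<r$ and the child has mark $j+1$. Otherwise it stays in phase $j$. An *entry* is the root, or a node whose phase differs from that of its parent. Define

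$$c_r=0,\qquad U_j=hc_j+6m\quad(0\le j\le r),\qquad c_j=2U_{j+1}\quad(0\le j<r).$$

An edge going down from a node in phase $j$ has toll $c_j$. Let $\tau(u)$ be the total toll from the root to $u$. The $c_j$ decrease with $j$, and $U_j\le(2h+1)U_{j+1}$. Hence

$$0\le\tau\le U_0\le6m(2h+1)^{k-1}\le D-m.$$

For each leaf $x$, take an independent Gumbel variable, clip it to $[-3m,3m]$ and subtract $3m$. Call the result $\xi_x\in[-6m,0]$. We output a leaf of maximum *score* $G(x)-\tau(x)+\xi_x$. The probability that any variable is clipped is at most $2se^{-3m}=2/s^2$. So Lemma 4 gives the statement about the distribution.

It remains to find this leaf. Let $\mathrm{OPT}$ be its score, and let $\mathrm{key}(u)=G(u)-\tau(u)$. Keys do not increase down the tree, and the key of a node bounds all the scores below it. By following the path from $u$ to the leaf that attains $G(u)$, we also see that

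$$\mathrm{OPT}\ge\mathrm{key}(u)-U_j\qquad\text{for every node }u\text{ in phase }j.\tag{5}$$

Keep a queue that initially holds the root, and repeatedly remove a node of largest key. If it is internal, insert its children. If it is a leaf, record its score. Marks and noise are drawn only when needed. Stop when a recorded score is at least every key in the queue.

Call a node *live* if its key is at least $\mathrm{OPT}$. Only live nodes are removed. Indeed, until an optimal leaf has been recorded, the queue holds a node on the path to it. Afterwards, the search continues only if some key exceeds $\mathrm{OPT}$. Each removal costs at most $B$ maximizations, so it is enough to count the live nodes.

Let $u$ be an entry in phase $j<r$. List its proper descendants as $v_1,v_2,\dots$ in nonincreasing order of

$$\kappa(v)=G(v)-c_j\cdot\mathrm{depth}(v),$$

with ties broken by a fixed rule. The order does not depend on the marks. Since $\kappa$ drops by at least $c_j>0$ along each edge, ancestors precede descendants. Let $v_Z$ be the first node in the list with mark $j+1$. If there is none, let $Z$ be one more than the length of the list. Let $C(u)$ be the set of children of $u,v_1,\dots,v_{Z-1}$.

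**Claim 7** *If $v$ is live and its parent is a node of phase $j$ in the subtree of $u$, then $v\in C(u)$.*

**Proof:** If no node in the list has mark $j+1$, then $C(u)$ contains the whole list. Otherwise, no node strictly between $u$ and $v_Z$ has this mark, so $v_Z$ is an entry in phase $j+1$. All edges on the paths from $u$ to $v$ and from $u$ to $v_Z$ have toll $c_j$. Therefore, by (5),

$$\kappa(v)-\kappa(v_Z)=\mathrm{key}(v)-\mathrm{key}(v_Z)\ge\mathrm{OPT}-\mathrm{key}(v_Z)\ge-U_{j+1}.$$

At the parent of $v$, the value of $\kappa$ is at least $\kappa(v)+2U_{j+1}>\kappa(v_Z)$. So the parent is $u$ or precedes $v_Z$ in the list. ∎

We have $\mathbb EZ\le K$, and so $\mathbb E|C(u)|\le BK$. Given $Z$, the set $C(u)$ is determined, the nodes before $v_Z$ lack mark $j+1$, and each node after $v_Z$ has it with probability $1/K$. The expected number of nodes of $C(u)$ with mark $j+1$ is therefore at most $1+B$.

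Let $E_0$ consist of the root, and let $E_{j+1}$ consist of the nodes of $\bigcup_{u\in E_j}C(u)$ with mark $j+1$. These nodes are entries in phase $j+1$. The set $E_j$ depends only on marks $1,\dots,j$, so $\mathbb E|E_j|\le(B+1)^j$. Ancestors of live nodes are live. Hence, by Claim 7 and induction, $E_j$ contains every live entry in phase $j$. Applying the claim once more, the expected number of live nodes whose parent is in a phase less than $r$ is at most

$$\sum_{j<r}(B+1)^jBK\le(B+1)^rK.$$

Every other live node is the root or is in phase $r$. A node can be in phase $r$ only if each of the $r$ marks occurs on its path, which has probability at most $(h/K)^r$. So the expected number of nodes in phase $r$ is at most

$$(h+1)s(h/K)^r=(h+1)s^{1/k}\le2K.$$

In total, the expected number of live nodes is at most $4(B+1)^{k-1}K$. ∎

**Proof of Theorem 2:** Choose $\varphi$ by Lemma 5, and let $\eta=\sqrt{2D/T}$. The function $G^t(x)=\eta\sum_{t'<t}r^{t'}_x$ is linear. At time $t$, the algorithm runs the procedure of Lemma 6 on $G^t$ a total of $O(N^2T^2m)$ times, with fresh randomness each time. It plays a vector $\boldsymbol p^t$ that satisfies (1) for the empirical distribution of the outputs. Since $(B+1)^k\le3^ks^\delta$ and $h\le33k\lambda/\delta$, the expected running time is as stated.

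Condition on the past and on the values $I(t)$. By Hoeffding's inequality, with probability at least $1-1/(sT)$, every entry of the empirical mean of $I(t)(\mathrm{Id}-\boldsymbol M_f)$ is within $1/(NT)$ of its expectation. So with probability at least $1-3/s\ge1-1/T$, this holds at all times and $\varphi$ is injective. On this event, whatever the adversary picks for $\boldsymbol l^t$,

$$\mathbb E_{x\sim q_{G^t}}\,r^t_x\le\frac1T+\frac4{s^2}\le\frac2T.\tag{6}$$

Consider the potential

$$\Psi^t=\mathbb E_\tau\ln\sum_{x\in\mathcal S}e^{G^t(x)-\tau(x)}.$$

The bounds on $\tau$ give $\Psi^1\le m$ and $\Psi^{T+1}\ge G^{T+1}(x)-(D-m)$. Hence

$$G^{T+1}(x)\le D+\sum_{t=1}^T(\Psi^{t+1}-\Psi^t)\qquad\text{for all }x\in\mathcal S.\tag{7}$$

Since $r^t_x\in[-1,1]$, we can apply Hoeffding's lemma for each fixed $\tau$ and then average over $\tau$. This gives

$$\Psi^{t+1}-\Psi^t\le\eta\,\mathbb E_{x\sim q_{G^t}}r^t_x+\eta^2/2.$$

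With (6) and (7), we obtain $R_{H,\mathcal S}\le D/\eta+\eta T/2+2=\sqrt{2DT}+2$. ∎

## 5 A Matching Lower Bound

We now prove Theorem 3. Apart from that of Section 2, all notation is local to this section. We write $\odot$ for the coordinatewise product. A *halfspace* is a set $\{y\in\{\pm1\}^Y:\theta\cdot y>b\}$, and its measure is taken under the uniform distribution.

**Idea:** The algorithm has to learn a random sign vector, one block at a time. In each stage, the rules it can see take all possible values on the current block. The rules that know the right values are hidden behind a little more than $s^\varepsilon$ decoys, which beat them on every query the algorithm is likely to ask. Hiding shrinks the set of usable coordinates by a constant factor, so it can be repeated $\Omega(\lambda)$ times. The size bound $s$ leaves room for a product of $k-1$ sets of decoys, and nesting them gives $\Omega(\lambda^{k-1})$ stages.

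The following lemma does the hiding. It says that having $s$ choices on a small random set of coordinates is of little help in reaching a halfspace.

**Lemma 8** *Fix $\delta\in(0,1/10]$. Let $\rho>0$ be sufficiently small and $m=\ln s$ sufficiently large, in terms of $\delta$. Let $|Y|\ge9m$, and let $W$ be a uniformly random subset of $Y$ of size $\rho|Y|$. Let $E$ be a random set of at most $s$ vectors in $\{\pm1\}^Y$, all equal to $+1$ outside $W$. Let $z\in\{\pm1\}^Y$ be uniform and independent of $(W,E)$. Then every halfspace $L$ of measure at most $\alpha$ satisfies*

$$\Pr\big[(z\odot E)\cap L\ne\emptyset\big]\le2s^{2\delta}\alpha^{1-\delta}+4/s.$$

**Proof:** Let $R=\lceil8m\rceil$. We can perturb the inequality defining $L$, without changing $L$, so that no coefficient is zero. After flipping signs, reordering and scaling, we may assume $\theta_1\ge\theta_2\ge\dots>0$ and $\theta_R=1$. Put $\bar\theta_i=\min(\theta_i,1)$, $\sigma^2=\sum_i\bar\theta_i^2\ge8m$ and $\kappa=\delta/32$. Consider the events

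- (a) $|W\cap[R]|\le\delta m$;
- (b) $\sum_{i\in W}\bar\theta_i^2\le\kappa^2\sigma^2$;
- (c) $\sum_{i:z_i=-1}\bar\theta_i^2\ge\sigma^2/4$;
- (d) $\sum_{i>R}\theta_iz_i(e_i-1)\le4\kappa\sigma\sqrt m$ for all $e\in E$.

Event (a) fails with probability at most $2^R\rho^{\delta m}$. By the Chernoff bound for sampling without replacement [Hoe63], (b) fails with probability at most $(e\rho/\kappa^2)^{\kappa^2\sigma^2}$. Both are at most $1/s$ for small $\rho$. By Hoeffding's inequality, (c) fails with probability at most $e^{-\sigma^2/8}\le1/s$. Given $(W,E)$ satisfying (b), each sum in (d) is a sum of independent signs whose squared coefficients total at most $4\kappa^2\sigma^2$. So (d) then fails with probability at most $se^{-2m}=1/s$. Thus all four events hold except with probability $4/s$.

Obtain $z'$ from $z$ by independently changing each $z_i=-1$ to $+1$ with probability

$$v_i=\begin{cases}1&i\in W\cap[R],\\ 0&i\in W\setminus[R],\\ \delta\sqrt m\,\bar\theta_i/\sigma&i\notin W.\end{cases}$$

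Condition on $(W,E,z)$ satisfying (a)–(d). Let $X$ be the sum of $\bar\theta_i$ over the changed coordinates outside $W$. By (b) and (c),

$$\mathbb EX\ge\frac{\delta\sqrt m}{\sigma}\cdot\frac{\sigma^2}{8}=4\kappa\sigma\sqrt m.$$

This is at least $8$ for large $m$, and $\mathrm{Var}\,X\le\mathbb EX$. By Chebyshev's inequality, $2X\ge4\kappa\sigma\sqrt m$ with probability at least $1/2$. When this happens, $\theta\cdot z'\ge\theta\cdot(z\odot e)$ for all $e\in E$. Indeed, $z'$ is optimal on $W\cap[R]$, and its gain outside $W$ covers the sum in (d). It follows that

$$\Pr\big[(z\odot E)\cap L\ne\emptyset\big]\le2\Pr[z'\in L\text{ and (a)}]+4/s.$$

Given only $W$, the vector $z'$ has density $\psi(y)=\prod_i(1+v_iy_i)$ with respect to the uniform distribution. Let $q=1/\delta$. Each factor has $L_q$ norm at most $\min(2,e^{qv_i^2/2})$, and $\sum_{i\notin W}v_i^2\le\delta^2m$. So under (a) we have $\|\psi\|_q\le2^{\delta m}e^{\delta m/2}\le s^{2\delta}$. Hölder's inequality gives $\Pr[z'\in L\mid W]\le s^{2\delta}\alpha^{1-\delta}$. ∎

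**Proof of Theorem 3:** Set

$$r=k-1,\qquad\delta=\frac{1-r\varepsilon}{10r},\qquad\alpha=s^{-\varepsilon-5\delta},\qquad w=\lfloor\delta m\rfloor.$$

Choose $C$ so large that $m$ is large enough for Lemma 8, $w\ge\delta m/2$, $2N^2\le s^\delta$ and $(6r+1)s^{-\delta}\le1/100$. Choose an integer $\Gamma=\Gamma(\delta)$ such that Lemma 8 applies with $\rho=1/(\Gamma-1)$ and $(\Gamma-1)w\ge9m$. Since $\alpha\ge1/s$, the bound in that lemma is at most $6s^{-\varepsilon-2\delta}$.

Let $n\ge0$ be the largest integer with $d:=w\Gamma^n\le\Delta/2$. Then $\Gamma^{n+1}>5\Delta/m\ge2+\Delta/m$, so $n+1=\Omega(\lambda)$.

For each $Y\subseteq[d]$, fix a set $\mathcal N_Y\subseteq\{\pm1\}^Y$ of size at most $2N^2/\alpha$ that meets every halfspace of measure more than $\alpha$. This is a net in the sense of [HW87]. It exists because there are at most $2^{(|Y|+1)^2}\le2^{N^2}$ halfspaces, so $\lceil N^2/\alpha\rceil$ random points work with positive probability. Multiplying the net by a sign vector preserves its property.

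*The construction.* Draw $z\in\{\pm1\}^d$ uniformly. For a set $U$ of $w\Gamma^i$ coordinates, the procedure $\mathrm{Build}(U,i,j)$ returns a list of *stages* $(A,\mathcal C)$. Each stage has a block $A\subseteq U$ of size $w$ and a class $\mathcal C\subseteq\{\pm1\}^U$.

- If $i=0$ or $j=0$, there is one stage. Its block $A$ consists of the first $w$ elements of $U$. Its class consists of all vectors that agree with $z$ on $U\setminus A$.
- Otherwise, let $V$ be the first $|U|/\Gamma$ elements of $U$, and let $Y=U\setminus V$. Draw a uniform subset $W\subseteq Y$ of size $|U|/\Gamma$ and a uniform $\zeta\in\{\pm1\}^Y$. The decoys are $\mathcal D=\zeta\odot\mathcal N_Y$. First list $(A,\mathcal C\times\mathcal D)$ for each stage $(A,\mathcal C)$ of the *left call* $\mathrm{Build}(V,i-1,j-1)$. Then list $(A,\mathcal C\times\{z_{U\setminus W}\})$ for each stage $(A,\mathcal C)$ of the *right call* $\mathrm{Build}(W,i-1,j)$.

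By induction, the blocks are disjoint, the last class contains $z_U$, each class has size at most $2^w(2N^2/\alpha)^j$, and there are $\sum_{l\le j}\binom il$ stages. Moreover, the classes multiplied by $z_U$ are jointly independent of $z$. This is because they depend only on the sets $W$ and the uniform vectors $\zeta\odot z_Y$.

Let $(A_1,\mathcal C_1),\dots,(A_P,\mathcal C_P)$ be the output of $\mathrm{Build}([d],n,r)$. Then $P=\Omega((n+1)^r)$. The number of coordinates that lie in blocks is

$$n_0=Pw=\Omega(m\lambda^{k-1}),\qquad n_0\le d\le\Delta.\tag{8}$$

*The instance.* The actions are the pairs $(x,b)\in[d]\times\{\pm1\}$ and $N-2d$ dummy actions. For $y\in\{\pm1\}^d$, the rule $f_y$ sends $(x,b)$ to $(x,y_x)$ and fixes the dummies. There is a time selection function $I_0\equiv1$ with the rules $\{f_y:y\in\bigcup_i\mathcal C_i\}$. For each $x\in[d]$, there is also a function $I_x$ with a single rule $g_x$, which sends every action to $(x,+1)$. Thus $M\le N$, rules of the same family disagree on at most $2d\le\Delta$ actions, and

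$$|\mathcal S|\le2N\cdot2^w(2N^2/\alpha)^r\le s^{2\delta+r(\varepsilon+6\delta)}\le s.$$

Only oracle calls for $I_0$ carry information. Each of them amounts to maximizing some linear function $\theta\cdot y$. The oracle finds the earliest class that contains a maximizer, and returns the lexicographically first maximizer in that class.

For the losses we repeat each coordinate with random labels, adapting the standard device for turning mistakes into regret [BPS09]. Let $T'=\lfloor T/n_0\rfloor$ and $\beta=1/(100\sqrt{T'})$. The adversary goes through the blocks in order and spends $T'$ steps on each coordinate $x$. During these steps $I_x(t)=1$, and $I_{x'}(t)=0$ for the other $x'\in[d]$. At each step it draws an independent label $b_t\in\{\pm1\}$ that equals $z_x$ with probability $(1+\beta)/2$. The action $(x,b_t)$ has loss $0$, and all the others have loss $1$. Any leftover steps have zero losses.

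We compare this game with a *simulated game* in which, during stage $i$, the oracle uses only $\mathcal C_1,\dots,\mathcal C_i$. If the simulated algorithm tries to make more than $s^{\varepsilon+\delta}$ calls, or its behavior is undefined, it plays a fixed distribution from then on. The two games use the same random choices.

Stage $i$ corresponds to a path through the recursive calls, with at most $r$ left turns. Let $\mathcal K_i$ consist of all the random choices of the construction except the following:

- the values of $z$ on $A_i$;
- for each call at which the path turns left, its set $W$, the vector $z_Y$, and the choices made inside its right call.

The path's sets $U$ and $Y$ are determined by the sets $W$ at its right turns. So given $\mathcal K_i$, the excluded choices keep their original distributions, and $z_{A_i}$ and the groups for different left turns are mutually independent. An earlier stage leaves the path at one of its right turns. Hence $\mathcal K_i$ determines stages $1,\dots,i$ and the values of $z$ on the earlier blocks. Consequently:

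$(\dagger)$ *In the simulated game, everything the algorithm sees up to any moment of stage $i$ is determined by $\mathcal K_i$, its own coins, and the labels drawn so far.*

**Claim 9** *The two games coincide with probability at least $99/100$.*

**Proof:** Consider a query $\theta$ made in stage $i$ of the simulated game, and a call at which the path of stage $i$ turns left. Let $\mathcal X\subseteq\{\pm1\}^Y$ be the union of the classes of its right call, extended by $z_{Y\setminus W}$. Note that $z_Y\in\mathcal X$. Say that $\theta$ is *safe* at this call if

$$\max_{y\in\mathcal X}\theta_Y\cdot y\le\max_{y\in\mathcal D}\theta_Y\cdot y.$$

The vectors that exceed the right side form a halfspace. It misses $\mathcal D$, so it has measure at most $\alpha$. Condition on $\mathcal K_i$, which determines $\mathcal D$, and on the algorithm's view. By $(\dagger)$, we still have $\mathcal X=z_Y\odot E$ with $(W,E,z_Y)$ distributed as in Lemma 8. So $\theta$ is unsafe at this call with probability at most $6s^{-\varepsilon-2\delta}$.

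Suppose $\theta$ is safe at every left turn. We show that in each call on the path, the maximum of $\theta$ over the class of stage $i$ is at least its value at $z_U$ and at least its maximum over every later class of that call. We argue upwards from the last call, where the class contains $z_U$.

At a right turn, all the sets being compared are extended by the same vector $z_{U\setminus W}$, so the statement is preserved. At a left turn, the later classes from the left call acquire the same factor $\mathcal D$ as the class of stage $i$. The classes from the right call, and $z_U$ itself, lie in $\{z_V\}\times\mathcal X$. They are dominated on $V$ by the induction hypothesis and on $Y$ by safety.

So no later class has a larger maximum than $\mathcal C_i$, and the two oracles give the same answer. Hence some simulated answer differs from the true one with probability at most $s^{\varepsilon+\delta}\cdot6rs^{-\varepsilon-2\delta}$. By Markov's inequality, the real game uses more than $s^{\varepsilon+\delta}$ calls with probability at most $s^{-\delta}$. The sum is $(6r+1)s^{-\delta}\le1/100$. ∎

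*The regret.* Let $x$ be the $j$-th coordinate presented. Over its $T'$ steps, let $a_j$, $e_j$ and $o_j$ be the average probability placed on $(x,z_x)$, on $(x,-z_x)$, and on all other actions, respectively.

In the simulated game, $z_x$ is uniform given $\mathcal K_i$, where $x\in A_i$. By $(\dagger)$, it affects the play in these steps only through their $T'$ labels. By Pinsker's inequality, the two possible distributions of these labels have total variation distance at most $\sqrt{3T'\beta^2/2}\le1/50$. So $\mathbb E[a_j-e_j]\le1/50$ in the simulated game. By Claim 9, $\mathbb E[a_j-e_j]\le1/25$ in the real game. Since $a_j+e_j+o_j=1$,

$$2\,\mathbb Ee_j+\mathbb Eo_j\ge24/25.\tag{9}$$

In the real game, given the construction and the past, the three kinds of actions have expected losses $(1-\beta)/2$, $(1+\beta)/2$ and $1$. Also $(I_0,f_z)\in\mathcal S$. Therefore

$$\mathbb ER_{H,I_x,g_x}\ge T'\big(\tfrac12\mathbb Eo_j-\beta\big),\qquad\mathbb ER_{H,I_0,f_z}=\beta T'\sum_{j=1}^{n_0}\mathbb Ee_j.$$

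(Case 1:) Some $j$ has $\mathbb Eo_j\ge1/2$. Then $\mathbb ER_{H,\mathcal S}\ge T'/5\ge T/(10n_0)\ge\sqrt{Tn_0}/10$, because $T\ge n_0^3$.

(Case 2:) No such $j$ exists. Then (9) gives $\mathbb Ee_j\ge1/5$ for all $j$, and so $\mathbb ER_{H,\mathcal S}\ge n_0\sqrt{T'}/500\ge\sqrt{Tn_0}/1000$.

In both cases, (8) gives the required bound on average over the construction and the labels. These are drawn independently of the algorithm, so some fixed choice of them attains the bound. ∎

## 6 A First-Order Bound in Sublinear Time

Khot and Ponnuswami also prove a bound in which $T$ is replaced by

$$L_{min}=\max_I\min_{f\in\mathcal F_I}\sum_tI(t)\,\boldsymbol p^{t\top}\boldsymbol M_f\boldsymbol l^t.$$

Their proof uses the reduced regret of Blum and Mansour [BM07]. The reduced regret is a linear function of the pair, so our sampler applies to it as well.

**Theorem 10** *Let $k$ and $\delta$ be as in Theorem 2, and let $D=7(67k\lambda/\delta)^{k-1}\ln s$. Given $L>0$, there is a randomized online algorithm $H$ such that:*

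- *With probability at least $1-1/T$, if $L_{min}\le L$ then $R_{H,\mathcal S}=O(\sqrt{LD}+D)$.*
- *The expected running time is as in Theorem 2.*

**Proof:** Let $\eta=\min\{1,\sqrt{D/L}\}$ and $\beta=e^{-\eta}$. For $x=(I,f)$, write $a^t_x=I(t)\,\boldsymbol p^t\cdot\boldsymbol l^t$ and $b^t_x=I(t)\,\boldsymbol p^{t\top}\boldsymbol M_f\boldsymbol l^t$. Both lie in $[0,1]$, and their difference is $r^t_x$. Run the algorithm of Section 4 with

$$G^t(x)=\eta\sum_{t'<t}(\beta a^{t'}_x-b^{t'}_x).$$

If $s<4NT$, list $\mathcal S$ instead, take $\tau=0$, and use $q_{G^t}$ itself in (1). In either case, (6) and (7) hold with probability at least $1-1/T$.

By convexity of the exponential, all $a,b\in[0,1]$ satisfy

$$e^{\eta(\beta a-b)}\le\big(1+(1-\beta)a\big)\big(1-(1-\beta)b\big)\le1+(1-\beta)(a-b).$$

Using $\ln(1+y)\le y$ for each $\tau$, and then (6), we get

$$\Psi^{t+1}-\Psi^t\le(1-\beta)\,\mathbb E_{x\sim q_{G^t}}r^t_x\le2\eta/T.$$

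Now (7) gives $\beta\sum_ta^t_x-\sum_tb^t_x\le D/\eta+2$ for every $x$. For a given $I$, the regret is largest for the rule that minimizes $\sum_tb^t_x$, and for this rule the sum is at most $L$. Hence

$$R_{H,\mathcal S}\le(e^\eta-1)L+e^\eta(D/\eta+2)=O(\sqrt{LD}+D).\qquad∎$$
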